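# On the Hardness of Robust Agreement: The VC Dimension of the Adversarial Symmetric Difference of Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact-in-the-ball robustness requires a classifier to agree with the ground truth on every perturbation of a test point. Gourdeau, Kanade, Kwiatkowska and Worrell (2022) bounded its sample complexity by the VC dimension of the robust loss. They left open how this dimension depends on the perturbation radius, and how many examples and local queries a learner needs jointly. We study both questions for halfspaces, by viewing the loss as an adversarial loss over the symmetric difference class $\mathcal H\Delta\mathcal H$.

On $\mathbb R^d$ the dimension is $\Theta(d)$ for every norm, improving their $O(d^3)$ bound for $\ell_2$. On $\{0,1\}^d$ we determine it up to absolute constants at **every** radius $r$. For $1\le r\le d/2$ it is $\Theta(dr\log(ed/r))$, and so reaches $\Theta(d^2)$. Almost all of this growth comes from coupling two hypotheses: when one of them is fixed, the dimension is $\Theta(d\log(2r))$. Hence every robust empirical risk minimizer learns from $\tilde O(d/\epsilon)$ examples. Finally, for $1\le r\le d/2$ and constant accuracy, $\Theta(d)$ examples and $\Theta(dr\log(ed/r))$ local equivalence queries are each necessary and are jointly sufficient.

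## 1 Introduction

A test-time perturbation may change the true label of an input. The natural requirement is then that the learned classifier agree with the ground truth throughout the perturbation set [8, 12]. This requirement compares two hypotheses under one shared perturbation. Deng et al. [7] studied the resulting loss class in robust domain adaptation.

**Definition 1 (Adversarial loss over $\mathcal H\Delta\mathcal H$ [7, 13]).** Let $\mathcal H$ be a class of functions $\mathcal X\to\{0,1\}$, and let $B(x)\subseteq\mathcal X$ be the perturbation set of $x$. Put
$$\tilde\ell(h,h')(x)=\max_{z\in B(x)}\mathbf 1[h(z)\ne h'(z)],\qquad \tilde\ell\circ\mathcal H\Delta\mathcal H=\{\tilde\ell(h,h'):h,h'\in\mathcal H\}.$$

**Definition 2 (Pair and fixed-target dimensions).** Put
$$V=\mathrm{VC}(\tilde\ell\circ\mathcal H\Delta\mathcal H),\qquad V_{\rm fix}=\max_{c\in\mathcal H}\mathrm{VC}\big(\{\tilde\ell(c,h):h\in\mathcal H\}\big).$$

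Gourdeau et al. [13] introduced $V$ as the *VC dimension of the robust loss*. They showed that it bounds the sample complexity of robust empirical risk minimization (ERM). On the Boolean cube, $V$ has the order of $\mathrm{VC}(\mathcal H)$ at radius $0$, and it equals $1$ at radius $d$. Its behavior in between was left open [11, 13]. Our first question is therefore: *how does the VC dimension of the robust loss of halfspaces depend on the radius?*

Without an adversary, $V$ and $V_{\rm fix}$ differ by at most a constant factor. Deng et al. [7] found an extra dimension factor in their upper bound on the adversarial Rademacher complexity of $\mathcal H\Delta\mathcal H$. They suggested that it arises because the inner optimization couples two models. This raises a second question: *can a shared perturbation make two free hypotheses much more complex than one?* We show that it can, and that **the gap is almost quadratic**. On a discrete domain, two parallel halfspaces make the adversary solve a subset-sum problem, and each weight can then store a whole row of a table.

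Distribution-free learning with this loss is impossible from random examples alone [12]. For that reason, [13] lets the learner test a hypothesis on the ball around a training point, and asks for joint bounds on examples and queries. Our third question is: *which of these two resources pays for robustness?* For halfspaces and $r\le d/2$, **the queries pay and the examples do not**.

Our contributions are the following.

- We prove that $V=\Theta(d)$ on $\mathbb R^d$ for every norm (Theorem 1), and we determine $V$ on the Boolean cube at every radius (Theorem 2).
- We prove that $V_{\rm fix}=O(d\log(2R))$ for arbitrary integer perturbations of $\ell_1$ length at most $R$, however many there are. This is tight for Hamming balls (Theorem 3).
- We extend the analysis to quantized inputs. An $\ell_\infty$ attack of a single quantization level already gives $V=\Theta(d^2)$ (Theorem 4).
- We give joint sample and query bounds for learning with local equivalence queries. They match at constant accuracy (Theorem 5).

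## 2 Related Work

Two robust losses should be kept apart. The **constant-in-the-ball** loss compares $h(z)$ with the label of $x$. The **exact-in-the-ball** loss, studied here, compares $h(z)$ with the label of $z$.

**Symmetric difference classes.** The class $\mathcal H\Delta\mathcal H$ underlies discrepancy bounds in domain adaptation [3]. From Deng et al. [7] we take the idea of analyzing its adversarial version through the coupled inner problem. Their bounds concern real-valued, norm-bounded models, and our proofs do not rely on them.

**Exact-in-the-ball learning.** Gourdeau et al. [13] proved $V=O(d^3)$ for halfspaces in $\mathbb R^d$ under $\ell_2$ attacks. On the cube, their finite-class bound gives $O(d^2/\epsilon)$ examples for halfspaces with unrestricted weights. They bound queries from above by online mistake bounds. Lower bounds through a restricted Littlestone dimension appear in [11].

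**Dimensions of robust loss classes.** For the constant-in-the-ball loss, halfspaces in $\mathbb R^d$ have dimension $d+1$ under every norm [6]. For finite perturbation sets, counting arguments [2, 21] give $O(d\log|B|)$. Sabato and Tishby [21] show that this is tight for a single halfspace and suitably placed bags of real vectors. We show that for Hamming balls of radius at most $d/2$, counting is tight for two halfspaces. For one halfspace it can be off by a factor of order $d/\log d$.

**Robust learning beyond uniform convergence.** VC classes are improperly learnable under the constant-in-the-ball loss [20]. Recent learners based on bagging achieve sample complexity linear in the VC dimension [15, 19]. These results analyze particular learners. They do not bound $V$ or the risk of an arbitrary robust ERM.

## 3 Problem Setup

Logarithms are in base two, and $[m]=\{1,\dots,m\}$. We write $e_i$ for a standard basis vector and $|z|$ for Hamming weight. Asymptotic notation hides only absolute constants, and $d$ is assumed to exceed an absolute constant. From now on,
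$$\mathcal H=\{z\mapsto\mathbf 1[\langle w,z\rangle+b\ge0]:w\in\mathbb R^d,\ b\in\mathbb R\}.$$

When $\mathcal X=\{0,1\}^d$ and $B(x)$ is the Hamming ball of integer radius $r$, we write $V(d,r)$ and $V_{\rm fix}(d,r)$. We use the function
$$F(k)=d\,k\log(ed/k),\qquad 1\le k\le d.$$
It is increasing, and $F(k)/k$ is decreasing.

The robust risk of $h$ for a target $c\in\mathcal H$ and a distribution $\mathcal D$ is $\mathbb E_{x\sim\mathcal D}\,\tilde\ell(c,h)(x)$. A hypothesis is *robustly consistent* if it has zero loss at every training point.

**Definition 3 (Local equivalence queries [13]).** The learner receives $n$ independent examples $(x_i,c(x_i))$ with $x_i\sim\mathcal D$. A query consists of a classifier $h$ and a training point $x_i$. The oracle either confirms that $h=c$ on $B(x_i)$, or returns some $z\in B(x_i)$ with $h(z)\ne c(z)$. An *$(\epsilon,\beta)$-learner* achieves robust risk at most $\epsilon$ with probability at least $1-\beta$, for every $\mathcal D$, every $c\in\mathcal H$ and every valid oracle.

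We assume $0<\epsilon,\beta\le1/100$. Unlike [13], we require polynomial running time only where we say so.

## 4 Main Results

### 4.1 Continuous Setting

**Theorem 1 (Pair dimension under any norm).** Let $\mathcal X=\mathbb R^d$ and $B(x)=\{z:\|z-x\|\le r\}$, for any norm and any $r>0$. Then $d+1\le V\le O(d)$.

The proof is in Appendix B. Two distinct halfspaces cannot agree on a convex body whose interior is cut by one of their boundaries. The inner problem therefore separates into one problem for each hypothesis. A discrete ball has gaps through which both boundaries can pass, and this changes the answer.

### 4.2 Boolean Setting

**Theorem 2 (Pair dimension at every Hamming radius).** Let $r^*=d-\log(d\log d)$. For every integer $1\le r\le d$,
$$V(d,r)=\begin{cases}\Theta\big(d\,\kappa\log(ed/\kappa)\big),\ \ \kappa=\min\{r,\ r^*-r\}, & r\le r^*-1,\\[2pt] \Theta\big(2^{\,d-r}\big), & r>r^*-1.\end{cases}$$
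In particular, $V(d,r)=\Theta(dr\log(ed/r))$ for $1\le r\le d/2$.

The proof is in Appendix C. A single bit flip raises the dimension from $\Theta(d)$ to $\Theta(d\log d)$. The dimension reaches $\Theta(d^2)$ when both $r$ and $d-r$ are linear in $d$. It returns to $\Theta(d\log d)$ near $r^*$, and then decays geometrically to $1$.

The theorem also has a consequence for domain adaptation. For two distributions supported on a shattered set, the adversarial $\mathcal H\Delta\mathcal H$ discrepancy of [7], taken with the 0-1 loss, equals their total variation distance. Estimating that distance on $N$ points to within a small constant takes $\Omega(N/\log N)$ samples [23]. At $r=\lfloor d/2\rfloor$, every estimator of the adversarial discrepancy therefore needs $\Omega(d^2/\log d)$ samples. Without the adversary, $O(d)$ suffice.

### 4.3 Fixed-Target Setting

**Theorem 3 (Fixed-target dimension).**

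(a) Let $\mathcal X\subseteq\mathbb Z^d$ and let $R\ge1$ be an integer. Suppose that $\|z-x\|_1\le R$ whenever $z\in B(x)$. For every $c:\mathcal X\to\{0,1\}$, the class $\{\tilde\ell(c,h):h\in\mathcal H\}$ has at most
$$\big(4eR(1+m/d)\big)^{3d}$$
patterns on any $m$ points. Hence $V_{\rm fix}=O(d\log(2R))$.

(b) For $1\le r\le d/2$, we have $V_{\rm fix}(d,r)=\Theta(d\log(2r))$.

The proof is in Appendix D. At $r=\lfloor d/2\rfloor$, the two dimensions are $\Theta(d^2)$ and $\Theta(d\log d)$. Since the target is fixed during learning, the smaller one governs robust ERM.

**Corollary 1 (Robust ERM).** In the setting of Theorem 3(a),
$$n=O\!\left(\frac{d\log(R/\epsilon)+\log(1/\beta)}{\epsilon}\right)$$
examples ensure that, with probability at least $1-\beta$, every robustly consistent halfspace has robust risk at most $\epsilon$. On the cube with $1\le r\le d/2$, this guarantee requires $n=\Omega(d\log(2r)/\epsilon)$.

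### 4.4 Technical Novelty

The lower bound in Theorem 2 starts from the classical aggregation of a linear system into one subset-sum equation [16]. We design a system that reads an entry of an arbitrary table. It also consumes the whole perturbation budget, so the adversary cannot change which entry is read.

The delicate upper bound is the one for $r$ close to $d$, where counting the points of a ball or of its complement is too weak. The Helly theorem for Hamming balls of Alon, Jin and Sudakov [1] implies $V\le2^{d-r}$. We borrow the disjoint events of their probabilistic proof. We add a shattering argument and a random halving of the sample. Together these show that a large shattered set leaves few locations at which two halfspaces can usefully disagree.

For Theorem 3(a), the worst perturbations of all sample points are determined by their signed sum, which is a short integer vector. This is the unique decomposition of a vertex of a Minkowski sum [14]. Related counting has been used for inference functions of graphical models [10]. Here it replaces the number of perturbations by their length.

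## 5 Extension to Quantized Inputs

Images are stored on an integer grid, and attacks on them are commonly measured in $\ell_\infty$. The Boolean behavior persists in this setting.

**Theorem 4 (Pair dimension on a grid).** Let $\mathcal X=\{0,\dots,A\}^d$ and $B(x)=\{z\in\mathcal X:\|z-x\|_\infty\le r\}$, where $r$ is an integer with $1\le r\le\min\{A-1,2^d\}$. Then $V=\Theta(d^2\log(2r))$.

The proof is in Appendix E. Comparing with Theorem 1, quantization alone raises $V$ from linear to quadratic. In contrast, Theorem 3(a) gives $V_{\rm fix}=O(d\log(2dA))$ on this grid for *every* choice of perturbation sets. Its proof gives the same bound for the constant-in-the-ball loss.

## 6 Robustness Is Paid for in Queries

We now turn from arbitrary robust ERM to the best possible learner.

**Theorem 5 (Joint sample and query complexity).** Consider halfspaces on $\{0,1\}^d$ with $1\le r\le d/2$.

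(a) There is an $(\epsilon,\beta)$-learner that uses $n=O((d+\log(1/\beta))/\epsilon)$ examples and $O(n+dr\log(ed/r))$ queries, and outputs a halfspace.

(b) Every $(\epsilon,\beta)$-learner needs $\Omega((d+\log(1/\beta))/\epsilon)$ examples, however many queries it makes.

(c) Every $(\epsilon,\beta)$-learner needs $\Omega(dr\log(ed/r))$ queries in expectation in the worst case, however many examples it draws.

The proof is in Appendix F. The number of examples in (a) is always optimal, and it has the same order as without an adversary. The number of queries is optimal as well whenever $\epsilon\ge1/(r\log(ed/r))$ and $\log(1/\beta)=O(d)$. In that range, $V(d,r)$ has the order of the optimal *query* complexity.

The learner in (a) queries majority votes, and we do not claim that it is computationally efficient. Corollary 1 gives an efficient learner with a logarithmic overhead in examples.

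**Corollary 2 (Polynomial time).** For every $1\le r\le d$, halfspaces on $\{0,1\}^d$ with unrestricted weights have a polynomial-time $(\epsilon,\beta)$-learner that uses $O((d\log(r/\epsilon)+\log(1/\beta))/\epsilon)$ examples. Its queries and its output are halfspaces.

## 7 Conclusion

We determined the VC dimension of the exact-in-the-ball loss of halfspaces for every norm on $\mathbb R^d$ and every radius on the Boolean cube. On the cube, a shared perturbation can make a pair of halfspaces almost quadratically more complex than a single one. For $r\le d/2$ and constant accuracy, we also determined the optimal numbers of examples and local queries. We have not determined the optimal number of queries for $\epsilon\ll1/(r\log(ed/r))$, or the joint complexity for $r>d/2$.

## References

[1] N. Alon, Z. Jin, B. Sudakov. The Helly number of Hamming balls and related problems. arXiv:2405.10275, 2024.

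[2] I. Attias, A. Kontorovich, Y. Mansour. Improved generalization bounds for robust learning. ALT, 2019.

[3] S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, J. W. Vaughan. A theory of learning from different domains. *Machine Learning*, 2010.

[4] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 1989.

[5] O. Bousquet, S. Hanneke, S. Moran, N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. COLT, 2020.

[6] D. Cullina, A. N. Bhagoji, P. Mittal. PAC-learning in the presence of evasion adversaries. NeurIPS, 2018.

[7] Y. Deng, N. Gazagnadou, J. Hong, M. Mahdavi, L. Lyu. On the hardness of robustness transfer: A perspective from Rademacher complexity over symmetric difference hypothesis space. arXiv:2302.12351, 2023.

[8] D. Diochnos, S. Mahloujifar, M. Mahmoody. Adversarial risk and robustness: General definitions and implications for the uniform distribution. NeurIPS, 2018.

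[9] A. Ehrenfeucht, D. Haussler, M. Kearns, L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 1989.

[10] S. Elizalde, K. Woods. Bounds on the number of inference functions of a graphical model. *Statistica Sinica*, 2007.

[11] P. Gourdeau. *Sample Complexity of Robust Learning against Evasion Attacks*. DPhil thesis, Oxford. arXiv:2308.12054, 2023.

[12] P. Gourdeau, V. Kanade, M. Kwiatkowska, J. Worrell. On the hardness of robust classification. *JMLR*, 2021.

[13] P. Gourdeau, V. Kanade, M. Kwiatkowska, J. Worrell. When are local queries useful for robust learning? NeurIPS, 2022. arXiv:2210.06089.

[14] P. Gritzmann, B. Sturmfels. Minkowski addition of polytopes: Computational complexity and applications to Gröbner bases. *SIAM J. Discrete Math.*, 1993.

[15] S. Hanneke, A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

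[16] R. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.

[17] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 1988.

[18] W. Maass, G. Turán. How fast can a threshold gate learn? In *Computational Learning Theory and Natural Learning Systems*, 1994.

[19] O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.

[20] O. Montasser, S. Hanneke, N. Srebro. VC classes are adversarially robustly learnable, but only improperly. COLT, 2019.

[21] S. Sabato, N. Tishby. Multi-instance learning with any hypothesis class. *JMLR*, 2012.

[22] N. Sauer. On the density of families of sets. *J. Combin. Theory A*, 1972.

[23] G. Valiant, P. Valiant. The power of linear estimators. FOCS, 2011.

## Appendix A. Useful Lemmas

**Lemma 1 (Counting).**

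(a) A class of VC dimension at most $k$, for real $k\ge1$, has at most $(e(1+N/k))^k$ patterns on $N$ points. In particular, halfspaces have at most
$$\Pi(N):=\big(e(1+N/(d+1))\big)^{d+1}.$$

(b) If $t\ge0$, $\Lambda\ge2$ and $2^t\le\Lambda(1+t)^6$, then $t=O(\log\Lambda)$.

*Proof.* Part (a) is Sauer's lemma [22], weakened so that it is increasing in $k$ and also holds for $N<k$. Part (b) follows from $(1+t)^6=O(2^{t/2})$. ∎

**Lemma 2 (Finite perturbation sets; cf. [2, 21]).** If $|B(x)|\le N$ for all $x$, then $V=O(d\log(2N))$.

*Proof.* The losses at $m$ points are determined by the values of $h$ and $h'$ on at most $mN$ points. Shattering therefore gives $2^m\le\Pi(mN)^2$. With $t=m/(d+1)$, this implies $2^t\le(eN)^2(1+t)^2$. Apply Lemma 1(b). ∎

**Lemma 3 (Linear systems as disagreement sets).** Let $\mathcal X\subset\mathbb Z^d$ be finite. Let $Z\subseteq\mathcal X$ be the solution set of finitely many affine equations with integer coefficients. There is a halfspace $c$, depending only on $\mathcal X$ and the system, with the following property. For every affine function $M$, some halfspace disagrees with $c$ on $\mathcal X$ exactly at $\{z\in Z:M(z)>0\}$. Taking $M\equiv1$ shows that $Z$ itself is a disagreement set.

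*Proof.* Write the equations as $L_j(z)=0$. Choose an integer $Q>\max_{j,\,z\in\mathcal X}|L_j(z)|$ and put $L=\sum_jQ^jL_j$. If $j$ is the first index with $L_j(z)\ne0$, then $L(z)$ is not divisible by $Q^{j+1}$. Thus $L$ is integer-valued on $\mathcal X$ and vanishes there exactly on $Z$.

Choose $\eta>0$ with $\eta|M|<1$ on $\mathcal X$. The halfspaces $c=\mathbf 1[L\ge0]$ and $h=\mathbf 1[L-\eta M\ge0]$ agree wherever $L\ne0$. Where $L=0$, they disagree if and only if $M>0$. ∎

Our constructions split the coordinates into an *address block* and a *work block*. On the cube we use the following observation repeatedly:

> (★) If $z$ and $x$ differ in exactly $r$ work coordinates, then $z\in B(x)$ if and only if they have the same address.

## Appendix B. Proof of Theorem 1

Let $K$ be the unit ball of the norm, and let $\|\cdot\|_*$ be the dual norm. For $h=\mathbf 1[f\ge0]$ with $f(z)=\langle w,z\rangle+b$, the extreme values of $f$ on $B(x)$ are
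$$f^\pm(x)=f(x)\pm r\|w\|_*.$$

**Lower bound.** With $h'\equiv0$, the loss is $\mathbf 1[f^+\ge0]$. This can be any halfspace, so $V\ge d+1$.

**Upper bound.** At a point $x$, the hypothesis $h$ has one of four types.

1. If $f^-(x)\ge0$, then $h=1$ on $B(x)$.
2. If $f^+(x)<0$, then $h=0$ on $B(x)$.
3. If $f^-(x)<0=f^+(x)$, then within $B(x)$ we have $h=1$ exactly on $x+rK_w$. Here $K_w$ is the nonempty proper face of $K$ that maximizes $\langle w,\cdot\rangle$.
4. If $f^-(x)<0<f^+(x)$, then the boundary of $h$ passes through an interior point of $B(x)$.

In type 4, a halfspace that agrees with $h$ on $B(x)$ agrees with it near a boundary point, and hence equals $h$. So for $h\ne h'$, the loss at $x$ is zero in exactly three cases: both have type 1, both have type 2, or both have type 3 and $K_w=K_{w'}$. The condition $K_w=K_{w'}$ does not depend on $x$.

The type of $h$ at $x$ is determined by the three halfspaces $\mathbf 1[f^-\ge0]$, $\mathbf 1[f^+\ge0]$ and $\mathbf 1[-f^+\ge0]$. The loss class therefore has at most $1+2\Pi(m)^6$ patterns on $m$ points. If the points are shattered, then $t=m/(d+1)$ satisfies $2^t\le3e^6(1+t)^6$. Lemma 1(b) gives $m=O(d)$. ∎

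## Appendix C. Proofs for the Boolean Setting

Throughout, $g=d-r$ and $\lambda=r^*-r=g-\log(d\log d)$. If $g=0$, the loss class consists of the two constant functions and $V=1$. We assume $g\ge1$.

### C.1 Proof of the upper bound of Theorem 2

A ball has at most $(ed/r)^r$ points, so Lemma 2 gives
$$V(d,r)=O(F(r))=O(d^2).\tag{1}$$
It remains to prove that $V=O(2^g)$ always, and that $V=O(F(\lambda))$ when $\lambda\ge1$.

Let $x_1,\dots,x_m$ be shattered. We may assume $m>16$. Let $y_i$ be the antipode of $x_i$, so that $z\in B(x_i)$ if and only if $\operatorname{dist}(z,y_i)\ge g$. For $S\subseteq[m]$ and $i\in[m]$, define
$$Z_i(S)=B(x_i)\setminus\bigcup_{j\in S\setminus\{i\}}B(x_j).$$
This set is nonempty, because some pair of halfspaces has loss at $x_i$ and at no other $x_j$. For $u$ uniform on the cube, put
$$p_i(S)=\Pr_u\big[\exists z\in Z_i(S):\ \operatorname{dist}(u,y_i)-\operatorname{dist}(u,z)\ge g\big].$$

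**Step 1: disjointness, following [1].** We claim that
$$\sum_{i\in S}p_i(S)\le1.\tag{2}$$
Suppose that $u$ lies in the events of distinct $i,j\in S$, with witnesses $z_i$ and $z_j$. Then $z_j\notin B(x_i)$ and $z_i\notin B(x_j)$. Adding the two defining inequalities and applying the triangle inequality gives
$$2g\le\big[\operatorname{dist}(u,y_i)-\operatorname{dist}(u,z_j)\big]+\big[\operatorname{dist}(u,y_j)-\operatorname{dist}(u,z_i)\big]\le\operatorname{dist}(y_i,z_j)+\operatorname{dist}(y_j,z_i)\le2g-2.$$
This is impossible, so the events are disjoint and (2) holds.

**Step 2: a rich witness set has a likely event.** Suppose that the Boolean vectors in $Z_i(S)$ take all $2^k$ patterns on a set $U$ of $k\ge0$ coordinates. We claim that
$$p_i(S)\ge\tfrac14\,2^{-\max\{g-k/2,\,0\}}.\tag{3}$$

Reflect coordinates so that $y_i=0$, and identify each $z$ with its support. Every $z\in Z_i(S)$ then has $|z|\ge g$. The variables $\sigma_l=2u_l-1$ are independent Rademacher signs, and
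$$\operatorname{dist}(u,0)-\operatorname{dist}(u,z)=\sum_{l\in z}\sigma_l.$$

With probability at least $1/2$, the number $j$ of positive signs in $U$ is at least $k/2$. Condition on such signs. Choose $z\in Z_i(S)$ whose intersection with $U$ is exactly the set of positive signs. This choice does not depend on the signs outside $U$.

The set $z\setminus U$ has at least $a=\max\{g-j,0\}$ elements. Its first $a$ signs are all positive with probability $2^{-a}$. Independently, its other signs have nonnegative sum with probability at least $1/2$, by symmetry. When both happen, $\sum_{l\in z}\sigma_l\ge j+a\ge g$. This proves (3).

**Step 3: random halving.** Choose $S\subseteq[m]$ uniformly at random. The value $p_i(S)$ does not depend on whether $i\in S$. Hence (2) gives
$$\mathbb E\sum_{i\notin S}p_i(S)=\mathbb E\sum_{i\in S}p_i(S)\le1.$$
The set $G=\{i\notin S:p_i(S)\le4/m\}$ therefore has expected size at least $m/2-m/4$. Fix $S$ with $|G|\ge m/4$.

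For $i\in G$, let $k_i\ge0$ be the VC dimension of $Z_i(S)$, viewed as a class of functions on the $d$ coordinates. By (3), $2^{-\max\{g-k_i/2,\,0\}}\le16/m<1$. Consequently,
$$0\le k_i\le2(g+4-\log m).\tag{4}$$
In particular, $m\le2^{g+4}$.

**Step 4: counting on the witnesses.** Let $\lambda\ge1$. If $m\le d\log d$, then $m\le F(1)\le F(\lambda)$ and we are done. Otherwise, (4) gives $k_i\le2\lambda+8\le10\lambda$ for all $i\in G$.

Put $Z=\bigcup_{i\in G}Z_i(S)$. By Lemma 1(a) and (1),
$$\log|Z|\le\log m+O(\lambda\log(ed/\lambda))=O(\lambda\log(ed/\lambda)).$$

Consider pairs $(h,h')$ with zero loss at $x_j$ for every $j\in S$. Such a pair has loss at $x_i$, for $i\in G$, exactly when it disagrees somewhere in $Z_i(S)$. By shattering, these pairs realize all loss patterns on $G$. Thus $2^{m/4}\le\Pi(|Z|)^2$, which gives $m=O(F(\lambda))$. ∎

### C.2 Proof of the lower bound of Theorem 2

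**A table look-up system.** For an integer $1\le k\le d/100$, set
$$I=\lfloor d/100\rfloor,\qquad\nu=\Big\lfloor\tfrac12\log\frac d{25k}\Big\rfloor\ge1,\qquad N=Ik\nu=\Theta(F(k)).$$
A *table* $T$ consists of vectors $T_{i,s}\in\{0,1\}^\nu$ for $i\in[I]$ and $s\in[k]$. It has $N$ entries.

We use Boolean variables $p_i$ for $i\in[I]$, and $q_{s,j}$ for $s\in[k]$ and $j\in[\nu]$. We also use one Boolean variable $u_{s,v,j}$ for each triple with
$$s\in[k],\qquad v\in\{0,1\}^\nu,\qquad j\in\{0\}\cup\{j'\in[\nu]:v_{j'}=1\}.$$
There are at most $I+k\nu+k4^\nu\le0.06\,d$ variables. For all $s\in[k]$ and $j\in[\nu]$, impose
$$\sum_{v,j'}u_{s,v,j'}=1,\qquad\sum_{v,j'}u_{s,v,j'}\,v=\sum_ip_i\,T_{i,s},\qquad\sum_vu_{s,v,j}=q_{s,j}.\tag{5}$$
The sums range over the variables that exist. Every solution has $|u|=k$.

Suppose $p=e_i$ and $q=e_{(s,j)}$. The first two equations force each block $s'$ to select a single triple, and its vector must be $T_{i,s'}$. The third equation forces the last index of that triple to be $j$ in block $s$, and $0$ in every other block. Hence
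$$\text{(5) has a solution }u\iff(T_{i,s})_j=1.\tag{6}$$

**Case I: $r\le d/2$.** Take $k=\min\{r,\lfloor d/100\rfloor\}\ge r/100$. The address is $(p,q)$. The work block consists of $u$ and all remaining coordinates, which we call padding. There are at least $0.94\,d$ padding coordinates. Add the equation that the padding has weight $r-k$.

Every solution now has work weight exactly $r$. By Lemma 3, the solution set is the disagreement set of two halfspaces. By (★) and (6), their loss at the point $(e_i,e_{(s,j)},\mathbf 0)$ equals $(T_{i,s})_j$. Since $T$ is arbitrary, these $N$ points are shattered. Thus $V=\Omega(F(r))$. This suffices because $r\le d/2\le r^*-1$ and $\kappa\le r$.

**Case II: $r>d/2$.** We first show that, for every integer $1\le k\le d/100$,
$$V(d,r)\ge\min\{N/2,\ 2^{g-k-2}\}.\tag{7}$$
This is trivial if $g<k+2$. Otherwise, put $t=\min\{\lfloor\log N\rfloor,\ g-k-2\}\le2\log d$.

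The address is now a string $a\in\{0,1\}^t$. The work block consists of $p$, $q$, $u$ and padding. To (5), add the equations $|p|=1$, $|q|=1$ and
$$\sum_{l=1}^t2^{l-1}a_l=k\nu\sum_i(i-1)p_i+\sum_{s,j}\big((s-1)\nu+j-1\big)q_{s,j}.$$
Also require the padding to have weight $g-t-k-2$. This is possible, since there are at least $0.94\,d-t\ge d/2>g$ padding coordinates.

The $2^t$ addresses name distinct entries of $T$. By (6), an address extends to a solution exactly when its entry is $1$. Every solution has work weight $g-t$. Its work block therefore differs from the all-ones string in $(d-t)-(g-t)=r$ coordinates. By Lemma 3 and (★), the points $(a,\mathbf 1)$ are shattered. This proves (7).

If $\lambda<1$, take $k=1$. Then $N=\Theta(d\log d)$ and $2^g<2d\log d$, so (7) gives $V=\Omega(2^g)$.

If $\lambda\ge1$, take $k=\lceil\lambda/100\rceil$. This is at most $d/100$, because $\lambda<d/2$. Then $N=\Omega(F(\lambda))$, and
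$$2^{g-k-2}\ge2^{0.99\lambda-3}\,d\log d=\Omega(\lambda\,d\log d)=\Omega(F(\lambda)).$$
Since $\kappa=\lambda$ here, (7) completes the proof. ∎

## Appendix D. Proofs for the Fixed-Target Setting

### D.1 Proof of Theorem 3(a)

Fix $x_1,\dots,x_m$, and put $Z_i^y=\{z\in B(x_i):c(z)=y\}$ for $y\in\{0,1\}$. Terms that involve an empty set are omitted below.

For $w\in\mathbb R^d$, order $\mathbb Z^d$ lexicographically by $(\langle w,z\rangle,z_1,\dots,z_d)$. This total order is invariant under translation. Let $z_i^0(w)$ be the largest element of $Z_i^0$, and let $z_i^1(w)$ be the smallest element of $Z_i^1$. For a halfspace $h$ with weight vector $w$,
$$\tilde\ell(c,h)(x_i)=1\iff h(z_i^0(w))=1\ \text{ or }\ h(z_i^1(w))=0.\tag{8}$$

Consider the signed sum
$$\Sigma(w)=\sum_i\big(z_i^0(w)-x_i\big)-\sum_i\big(z_i^1(w)-x_i\big).$$
Any other choice of one point from each set gives a strictly smaller signed sum in the order defined by $w$. Hence $\Sigma(w)=\Sigma(w')$ implies $z_i^y(w)=z_i^y(w')$ for all $i$ and $y$.

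The vector $\Sigma(w)$ is integral and has $\ell_1$ norm at most $2mR$. So the number of possible lists $(z_i^y(w))_{i,y}$ is at most
$$2^d\binom{2mR+d}{d}\le\big(2e(1+2mR/d)\big)^d.$$
By (8), each list yields at most $\Pi(2m)$ loss patterns. The product of the two bounds is at most $(4eR(1+m/d))^{3d}$. Lemma 1(b), applied with $t=m/d$, gives $V_{\rm fix}=O(d\log(2R))$.

For the constant-in-the-ball loss at labeled points $(x_i,y_i)$, apply the same argument with $Z_i^{y_i}=B(x_i)$ and $Z_i^{1-y_i}=\emptyset$. ∎

### D.2 Proof of Theorem 3(b)

The upper bound is part (a) with $R=r$. For the lower bound, the linear system must stay fixed, and only the function $M$ in Lemma 3 may vary.

**Case I: $r<64$.** Use an address $p$ of length $\lfloor d/4\rfloor$, and the single equation that the work block has weight $r$. Take $M=\sum_i\tau_ip_i$ with $\tau_i\in\{-1,1\}$. By Lemma 3 and (★), the loss at $(e_i,\mathbf 0)$ is $\mathbf 1[\tau_i=1]$. Thus $V_{\rm fix}\ge\lfloor d/4\rfloor$.

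**Case II: $r\ge64$.** Put
$$\nu=\lfloor\tfrac12\log r\rfloor\ge3,\qquad s=2^\nu\le\sqrt r,\qquad G=\lfloor d/(10s)\rfloor.$$
For $j\in[\nu]$, let $K_j$ be the set of $k\in[s]$ such that the $j$th bit of $k-1$ is $1$.

The address consists of $p\in\{0,1\}^{[G]\times[s]}$ and $q\in\{0,1\}^\nu$. The work block contains $y,\bar y,y'\in\{0,1\}^{[G]\times[s]}$, variables $v_{k,j}$ for $j\in[\nu]$ and $k\in K_j$, and padding. There are at most $4Gs+\nu+s\nu\le d/2$ named variables, so at least $r$ coordinates are padding. Require the work block to have weight $r$. For all $\gamma,l,j$, impose
$$y_{\gamma,l}+\bar y_{\gamma,l}=\sum_{l'}p_{\gamma,l'},\qquad y'=y-p,\qquad\sum_{k\in K_j}v_{k,j}=q_j,\qquad|y|=\sum_{k,j'}k\,v_{k,j'}.$$
Let $c$ be the halfspace that Lemma 3 assigns to this system.

Consider the point $x_{\gamma,l,j}=(e_{(\gamma,l)},e_j,\mathbf 0)$. By (★), a solution in its ball has the same address. In such a solution:

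- $y$ is supported in group $\gamma$, where it indicates a set $Y\subseteq[s]$ containing $l$;
- $y'$ indicates $Y\setminus\{l\}$;
- $k=|Y|$ belongs to $K_j$, and $v=e_{(k,j)}$.

Conversely, every such $Y$ extends to a solution. Indeed, the named work variables then have weight $s+k\le2s\le r$, and padding supplies the rest.

For permutations $\pi_1,\dots,\pi_G$ of $[s]$, take
$$M=\frac12+\sum_{k,j}k^2v_{k,j}-\sum_{\gamma,l}\pi_\gamma(l)\,(y_{\gamma,l}+y'_{\gamma,l}).$$
At the solution described above, the last sum is the integer
$$\sum_{l'\in Y}\pi_\gamma(l')+\sum_{l'\in Y\setminus\{l\}}\pi_\gamma(l')\ \ge\ \frac{k(k+1)}2+\frac{k(k-1)}2=k^2.$$
Equality holds exactly when $\pi_\gamma(Y)=[k]$ and $\pi_\gamma(l)=k$. So some solution in the ball has $M>0$ if and only if $\pi_\gamma(l)\in K_j$.

By Lemma 3, some $h$ has loss $\tilde\ell(c,h)(x_{\gamma,l,j})$ equal to the $j$th bit of $\pi_\gamma(l)-1$, for all $\gamma,l,j$. On these $N=Gs\nu$ points, the class therefore has at least
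$$(s!)^G\ge(s/e)^{Gs}\ge2^{N/2}$$
patterns. If its VC dimension were at most $N/10$, Lemma 1(a) would allow only $(11e)^{N/10}<2^{N/2}$ patterns. Hence $V_{\rm fix}>N/10=\Omega(d\log r)$. ∎

### D.3 Proof of Corollary 1

We use the double-sampling bound of [4]. Let a class of $\{0,1\}$-valued functions have growth function $\Gamma$, and let $n\ge8/\epsilon$. Then, with probability at least $1-2\Gamma(2n)2^{-\epsilon n/2}$, no function of mean greater than $\epsilon$ vanishes on $n$ independent points.

We have $1+2n/d\le(36/\epsilon)(1+\epsilon n/(18d))$, and $\log(1+t)\le1.5t$ for $t\ge0$. Theorem 3(a) therefore bounds the failure probability by
$$2(144eR/\epsilon)^{3d}\,2^{-\epsilon n/4}.$$
This gives the upper bound.

For the lower bound, take a target and a set of $m=V_{\rm fix}(d,r)$ points shattered with that target. Give one point mass $1-4\epsilon$, and spread the remaining mass evenly over the other $m-1$ points. Suppose $n\le(m-1)/(16\epsilon)$. By Markov's inequality, with probability at least $1/2$, at least half of the light points are unseen. A halfspace with loss exactly at the unseen light points is then robustly consistent and has risk at least $2\epsilon$. ∎

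## Appendix E. Proof of Theorem 4

The upper bound is Lemma 2 with $N=(2r+1)^d$.

For the lower bound, put
$$k=\lfloor d/10\rfloor,\qquad\nu=\min\{\lfloor\log(r+1)\rfloor,\,k\}=\Theta(\log(2r)),\qquad\rho=2^\nu-1\le r.$$
Fix arbitrary integers $T_{i,s}\in\{0,\dots,\rho\}$ for $i,s\in[k]$.

The address has three parts, of lengths $k$, $k$ and $\nu$. The work block contains vectors $u,u',u''$ of length $k$ and vectors $v,v',v''$ of length $\nu$. This uses at most $9k\le d$ coordinates. We shatter the $k^2\nu$ points $x_{i,s,j}=(e_i,e_s,e_j,\mathbf 0)$.

Write the address of $z$ as $(p,q,q')+r\mathbf 1$, and require the entries of $(p,q,q')$ to sum to $3$. If $z\in B(x_{i,s,j})$, then $(p,q,q')\le(e_i,e_s,e_j)$ coordinatewise, so this equation forces equality. That address lies in the grid because $r+1\le A$.

Within the ball, the work variables range over $\{0,\dots,r\}$. For all $l\in[\nu]$ and $a\in[k]$, impose
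$$v_l+v'_l=1,\qquad v_l=q'_l+v''_l,$$
$$u_a-u'_a=\sum_l2^{l-1}v_l-\sum_{i'}T_{i',a}\,p_{i'},\qquad u_a+u'_a+u''_a=\rho\,(1-q_a).$$

The first line says that $v$ is the binary expansion of some $y\in\{0,\dots,\rho\}$ whose $j$th bit is $1$. For $a=s$, the second line is solvable exactly when $y=T_{i,s}$. For $a\ne s$ it is always solvable, because $|y-T_{i,a}|\le\rho\le r$.

Thus $B(x_{i,s,j})$ contains a solution if and only if the $j$th bit of $T_{i,s}$ is $1$. By Lemma 3, $V\ge k^2\nu=\Omega(d^2\log(2r))$. ∎

## Appendix F. Proofs for Local Equivalence Queries

### F.1 Proof of Theorem 5(a)

We combine the halving algorithm [17] with the stable compression argument of [5]. Put $k=d+1$. Let $n$ be the least multiple of $2k$ with $n\ge(2/\epsilon)(k\ln4+\ln(1/\beta))$. Put $U=\bigcup_iB(x_i)$.

**Finding the labels on $U$.** Maintain the set of halfspace patterns on $U$ that agree with all counterexamples received so far. For $i=1,\dots,n$, query their majority vote at $x_i$ until the oracle confirms it. At that moment $c$ is known on $B(x_i)$.

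Each counterexample removes at least half of the patterns, and never removes that of $c$. Since $|U|\le n(ed/r)^r$, the number of queries is at most
$$n+\log\Pi(|U|)\le n+k\log(1+n/k)+O(F(r))=O(n+F(r)).$$

**Choosing the output.** Output the halfspace given by the minimum-norm vector $v\in\mathbb R^k$ satisfying
$$(2c(z)-1)\,\langle v,(z,1)\rangle\ge1\qquad\text{for all }z\in U.$$
The program is feasible because the cube is finite, and its solution is unique. By the KKT conditions and Carathéodory's theorem for cones, $v$ is a nonnegative combination of at most $k$ active constraint vectors. These come from at most $k$ examples. Every subsample containing those examples has the same solution.

Split the sample into $2k$ equal blocks in advance. The output equals the solution computed from some $k$ of the blocks, and it has zero loss on the other $n/2$ examples. For a fixed choice of $k$ blocks, those other examples are independent of that solution. A union bound shows that the output has risk greater than $\epsilon$ with probability at most
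$$\binom{2k}{k}(1-\epsilon)^{n/2}\le4^ke^{-\epsilon n/2}\le\beta.\qquad∎$$

### F.2 Proofs of Theorem 5(b) and 5(c)

**A family of targets.** Write $z=(p,y)$, with an address $p$ of length $I=\lfloor d/4\rfloor$. Let $\mathcal Y$ be the set of work vectors of weight $r$. Since $|\mathcal Y|\ge(3d/(4r))^r$ and $r\le d/2$,
$$\nu:=\lfloor\log|\mathcal Y|\rfloor=\Omega(r\log(ed/r)).$$
In particular, $\nu\ge8$ for large $d$.

Put $\operatorname{val}(y)=\sum_j2^jy_j$, and choose $y^{(1)},\dots,y^{(2^\nu)}\in\mathcal Y$ with increasing values. For $\theta\in[2^\nu]^I$ and sufficiently small $\eta>0$, define
$$c_\theta(p,y)=\mathbf 1\Big[\,|y|-r-\eta\Big(\operatorname{val}(y)-\sum_i\operatorname{val}(y^{(\theta_i)})\,p_i\Big)\ge0\Big].$$

Let $\xi_i=(e_i,\mathbf 0)$. On $B(\xi_i)$ we have $|y|\le r$, and equality forces $p=e_i$. So the positive points of $c_\theta$ in this ball are exactly the points $(e_i,y)$ with $y\in\mathcal Y$ and $\operatorname{val}(y)\le\operatorname{val}(y^{(\theta_i)})$. In particular, $c_\theta(\xi_i)=0$, and the restriction of $c_\theta$ to $B(\xi_i)$ depends only on $\theta_i$.

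**Proof of (b).** Restrict to $\theta\in\{1,2\}^I$ and to distributions supported on $\xi_1,\dots,\xi_I$. From ordinary labeled examples $(i,\theta_i)$, we can simulate the robust learner and answer all of its queries. Given its output $h$, predict $\theta_i=2$ if and only if $h(e_i,y^{(2)})=1$. The error of this prediction is at most the robust risk of $h$.

We obtain a PAC learner for a class of VC dimension $I$. For $\epsilon,\beta\le1/100$, any such learner needs $\Omega((I+\log(1/\beta))/\epsilon)$ examples [4, 9]. ∎

**Proof of (c).** We run a mistake-tree argument [11, 17] in $I$ balls at once. Let $\mathcal D$ be uniform on the points $\xi_i$, and let $\theta$ be uniform. The labeled examples are independent of $\theta$.

Binary search identifies $\theta_i$ through $\nu$ adaptively chosen probes of the form $(e_i,y^{(a)})$. The labels of these probes, taken over all $i$, are $I\nu$ independent fair bits.

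On a query $(h,\xi_i)$, the oracle returns the first probe in the search for $\theta_i$ at which $h$ is wrong. If there is none, it returns the lexicographically first counterexample in the ball, or confirms $h$ if no counterexample exists. This oracle is valid.

Say that the query *exposes* the bits of that search up to and including the first wrong probe, or all $\nu$ bits if no probe is wrong. The answer is determined by the query and the exposed bits. Given all bits exposed so far, the others remain independent and fair. Each newly exposed bit disagrees with $h$ with probability $1/2$, and a disagreement ends the exposure. Conditionally on the past, a query therefore exposes at most two new bits in expectation.

Suppose the learner makes $Q$ queries. For the analysis, append $I$ further queries that test its output at every $\xi_i$. If the learner succeeds, its output is correct on at least $(1-\epsilon)I$ balls, and all bits of those balls become exposed. Hence
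$$2(\mathbb EQ+I)\ge(1-\beta)(1-\epsilon)I\nu\ge I\nu/2.$$
Since $\nu\ge8$, we get $\mathbb EQ\ge I\nu/8=\Omega(F(r))$. Some fixed $\theta$ attains at least this average. ∎

### F.3 Proof of Corollary 2

Maass and Turán [18] give an algorithm for learning halfspaces on $\{0,1\}^d$ from counterexamples. It proposes halfspaces, runs in polynomial time, and receives at most $\operatorname{poly}(d)$ counterexamples for any target.

Cycle through the sample, query the current hypothesis at each point, and pass every counterexample to this algorithm. Stop after a full pass with no counterexample. This takes at most $n\cdot\operatorname{poly}(d)$ queries, and the final halfspace is robustly consistent. Corollary 1 with $R=r$ gives the risk bound. ∎
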